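# Large deviations of the kernel density estimator in $L^1(\mathbb R^d)$ for continuous time Markov processes: the sharp bandwidth condition and the critical regime

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Markov process with invariant density $f$ is observed on $[0,T]$, continuously or on a grid of vanishing mesh, and $f_T$ is the kernel estimator of $f$ with bandwidth $h\to0$. We assume that the transition probabilities at all positive times are absolutely continuous with respect to the unique invariant law, and that the occupation measure satisfies a large deviation principle (LDP) in the $\tau$-topology with an inf-compact rate function. We prove that three properties are equivalent: $f_T$ is consistent in $L^1$; $f_T$ satisfies the full LDP in the norm topology of $L^1$; the time spent during $[0,1]$ within distance $h$ of a stationary starting point is $o(Th^d)$ in probability. The proof rests on a superexponential estimate valid for every vanishing bandwidth. It also gives an LDP for $\|f_T-f\|_1$ when consistency fails, provided certain local Laplace exponents converge. For continuously observed smooth elliptic diffusions in dimension $d\ge3$ with a Lyapunov condition, the threshold is $Th^{d-2}\to\infty$, and the critical rate function involves Brownian interlacements. For confined gradient diffusions, every consistent bandwidth attains Bahadur's bound at every error level.

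*Keywords:* Large deviations; Kernel density estimator; Donsker–Varadhan entropy; Superexponential estimate; Bahadur efficiency

## 1. Introduction

Let $(X_t)_{t\ge0}$ be a conservative Markov process on a Borel set $E\subset\mathbb R^d$, with laws $\mathbb P_y$, filtration $(\mathscr F_t)$ and Borel semigroup $(P_t)$. Its paths are càdlàg for some Polish topology generating the Borel sets of $E$, so that a torus is allowed. We suppose that there is exactly one invariant probability measure, $\mu(dx)=f(x)\,dx$.

The process is observed up to time $T$ with mesh $\Delta=\Delta_T\ge0$. If $\Delta=0$, let $m$ be Lebesgue measure on $(0,\infty)$. If $\Delta>0$, let $T=n\Delta$ with $n\in\mathbb N$, and $m=\Delta\sum_{i\ge1}\delta_{i\Delta}$. For a probability density $K$ and a bandwidth $h=h_T$, write $K_h=h^{-d}K(\cdot/h)$ and

$$f_T(x)=\frac1T\int_{(0,T]}K_h(x-X_s)\,m(ds),\qquad D_T=\int_{\mathbb R^d}|f_T-f|\,dx. \tag{1.1}$$

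For $\Delta>0$ this is the usual estimator $n^{-1}\sum_{i\le n}K_h(x-X_{i\Delta})$. The time $T$ runs through an arbitrary sequence tending to infinity, and our standing condition is

$$h\to0,\qquad \Delta\to0. \tag{1.2}$$

For independent data, Devroye [9] showed that weak, strong and exponential $L^1$-consistency all amount to $h\to0$ and $nh^d\to\infty$. Louani [18] found the exact exponent. Lei and Wu [17] treated uniformly ergodic Markov chains under the same bandwidth condition. They obtained a weak LDP in norm, exponential bounds for the error in terms of the Donsker–Varadhan entropy, and Bahadur efficiency as the error level tends to zero. Lei [16] treated reversible chains. As recalled in [17], the full LDP in norm fails already for independent data.

The upper bound for the error in [17] is a union bound over the sign patterns on about $h^{-d}$ cells. In continuous time it would require $Th^d\to\infty$. But a path can visit many cells in unit time, and variance bounds for diffusions [5,6] indicate that much smaller bandwidths are admissible. This raises three questions. What replaces Devroye's condition? Does every consistent bandwidth produce the Donsker–Varadhan large deviations? What happens for the other bandwidths?

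The closest results concern Brownian motion on a torus. Donsker and Varadhan [11] proved an $L^1$ LDP for the mollified occupation measure with $h$ of order $T^{-1/d}$, for use on the Wiener sausage. Bolthausen [4] reached the range $Th^{d-2}\to\infty$ for $d\ge3$; see also Sznitman [19]. At the critical scale, van den Berg, Bolthausen and den Hollander [3] obtained an LDP for the volume of the sausage. Sznitman [21] studied related deviations of monotone local functionals of random interlacements. We know of no result of this kind for general Markov processes.

Fix an initial law, denote the corresponding law of the process by $\mathbb P$, and put $L_T=T^{-1}\int_0^T\delta_{X_t}\,dt$. Our hypotheses are the following.

**H1** (*Densities*). $P_t(y,\cdot)\ll\mu$ for all $t>0$ and $y\in E$.

**H2** (*LDP for the occupation measure*). Under $\mathbb P$, $L_T$ satisfies the LDP with speed $T$ and an inf-compact rate function $J$, for the $\tau$-topology on the probability measures on $E$.

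The $\tau$-topology is generated by the maps $\nu\mapsto\nu(V)$ with $V$ bounded and Borel. H2 is the conclusion of the classical theory, with $J$ the Donsker–Varadhan entropy [10]. Sufficient conditions based on uniform ergodicity, uniform integrability or Lyapunov functions are given in [8,22,23]. Note that H1 excludes processes with holding times, and that (1.2) excludes the fixed time step of [17].

Under H1 and H2 we answer the first two questions completely, and the third whenever the local exponents (2.2) converge. The general theorems use no symmetry, scaling or heat kernel bound, and no regularity of $f$ or $K$. From [3] we take the idea that cutting time into short pieces makes local fluctuations superexponentially unlikely. There it is carried out with Brownian bridges and Talagrand's inequality; here we use an integration by parts in time and a martingale inequality. The resulting statement is modelled on the superexponential estimates of hydrodynamics [15].

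Section 2 contains the statements, Section 3 the lemmas, and Sections 4–8 the proofs.

## 2. Main results

Let $\mathscr P$ be the set of probability densities on $\mathbb R^d$ that vanish a.e. on $\{f=0\}$. We identify a density with its measure, and set $J=+\infty$ on $L^1\setminus\mathscr P$. Let $p_t(y)\in\mathscr P$ be the density of $P_t(y,\cdot)$. For $0<\varepsilon\le1$ define

$$\bar p_\varepsilon(y)=\frac1\varepsilon\int_0^\varepsilon p_s(y)\,ds,\qquad g_{T,\varepsilon}=\frac1T\int_0^T\bar p_\varepsilon(X_t)\,dt .$$

Thus $g_{T,\varepsilon}$ is a macroscopic smoothing of $L_T$, which does not involve $h$ or $\Delta$.

For events $G_T$ write $\ell(G_T)=\limsup_T T^{-1}\log\mathbb P(G_T)$. Random variables $\xi_{T,\varepsilon}$ are called *negligible* if

$$\lim_{\varepsilon\to0}\ell(|\xi_{T,\varepsilon}|>\delta)=-\infty\quad\text{for every }\delta>0 .$$

All LDPs have speed $T$.

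Put $\varrho(v)=\int_0^1e^{-sv}\,ds$. For an integrable Borel function $k\ge0$, let

$$W^k_t(x)=\frac1T\int_{(0,t]}k_h(x-X_s)\,m(ds),\qquad u^k_t(y,x)=\varrho\Big(\frac\Delta Tk_h(x-y)\Big)\,\mathbb E_ye^{-W^k_t(x)}, \tag{2.1}$$

$$\theta^k_T(x)=\int_Ek_h(x-y)\,u_1^k(y,x)\,dy\ \in[0,\|k\|_1]. \tag{2.2}$$

Then $f_T=W^K_T$. The *local exponent* $\theta_T^k$ is deterministic, and depends only on the process started near $x$ and run for unit time. The factor $\varrho$ equals $1$ for a continuous record.

The first theorem says that, at the scale of large deviations, the local statistics of the estimator are a deterministic function of the macroscopic density.

**Theorem 2.1.** *Assume H1, H2 and (1.2). For every integrable $k\ge0$, every $\varphi\in L^\infty(\mathbb R^d)$ and every $a\ge0$, the variables*

$$\int_{\mathbb R^d}\varphi\,e^{-ag_{T,\varepsilon}}\Big(e^{-W_T^k}-e^{-\theta_T^k\,g_{T,\varepsilon}}\Big)dx \tag{2.3}$$

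*are negligible.*

The substitute for $nh^d\to\infty$ is the following *sojourn condition*:

$$S_T:=\frac1{Th^d}\Big(\Delta+\int_{(0,1]}1_{\{|X_s-X_0|\le h\}}\,m(ds)\Big)\longrightarrow0\quad\text{in }\mathbb P_\mu\text{-probability}. \tag{S}$$

It does not involve $K$. When $\Delta>0$, the first term of $S_T$ is $1/(nh^d)$.

**Theorem 2.2.** *Assume H1, H2 and (1.2). The following are equivalent.*

(a) *Condition (S) holds.*

(b) *$D_T\to0$ in $\mathbb P$-probability.*

(c) *$\ell(D_T>\delta)<0$ for all $\delta>0$.*

(d) *$f_T$ satisfies the LDP on $(L^1(\mathbb R^d),\|\cdot\|_1)$ with rate function $J$. That is, for all Borel $A\subset L^1$,*

$$-\inf_{A^\circ}J\le\liminf_T\frac1T\log\mathbb P(f_T\in A)\le\limsup_T\frac1T\log\mathbb P(f_T\in A)\le-\inf_{\bar A}J,$$

*with interior and closure taken in norm.*

*The level sets of $J$ are compact in norm. Hence under (S), $D_T$ satisfies the LDP with rate function $r\mapsto\inf\{J(g):\|g-f\|_1=r\}$.*

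When (S) fails, $f_T$ oscillates at scale $h$. The oscillations can still be described exactly.

**Theorem 2.3.** *Assume H1, H2, (1.2) and*

$$\theta_T^{\lambda K}\to\theta(\lambda,\cdot)\quad\text{in }\mu\text{-measure},\qquad\lambda=1,2,\dots \tag{2.4}$$

*Set $\theta=0$ on $\{f=0\}$.*

(a) *For a.e. $x$ and all $v\ge0$ there is a unique law $\pi_{x,v}$ on $[0,\infty]$ such that $\int e^{-\lambda z}\pi_{x,v}(dz)=e^{-v\theta(\lambda,x)}$ for $\lambda=1,2,\dots$*

(b) *Let $F:\mathbb R^d\times[0,\infty]\to\mathbb R^N$ be measurable, continuous in its second variable, and such that $\int\sup_z|F(x,z)|\,dx<\infty$. Put*

$$\bar F(g)=\iint F(x,z)\,\pi_{x,g(x)}(dz)\,dx,\qquad g\in\mathscr P .$$

*Then $\int F(x,f_T(x))\,dx-\bar F(g_{T,\varepsilon})$ is negligible, and $\int F(x,f_T(x))\,dx$ satisfies the LDP with the inf-compact rate function $r\mapsto\inf\{J(g):\bar F(g)=r\}$.*

(c) *In particular, $D_T$ satisfies the LDP with the inf-compact rate function*

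$$I_\theta(r)=\inf\Big\{J(g):\ 2\iint(f(x)-z)^+\,\pi_{x,g(x)}(dz)\,dx=r\Big\}. \tag{2.5}$$

We now compute these objects for the diffusion

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x_0\in\mathbb R^d. \tag{2.6}$$

Let $\mathscr L$ be its generator, and put

$$c_T=T\ \ (d=1),\qquad c_T=T/\log(1/h)\ \ (d=2),\qquad c_T=Th^{d-2}\ \ (d\ge3).$$

**Theorem 2.4.** *Let $b,\sigma$ be smooth and $\sigma$ everywhere invertible, with $\sigma=\mathrm{Id}$ if $d=2$. Suppose that some smooth $\Psi\ge1$ satisfies $\Psi\to\infty$ and $-\mathscr L\Psi/\Psi\to\infty$ at infinity. Then H1 and H2 hold, and under (1.2) we have the following.*

(a) *(S) holds if and only if $c_T\to\infty$ and $\Delta/(Th^d)\to0$.*

(b) *Let $d\ge2$, $\Delta=0$, $K\in C_c(\mathbb R^d)$ and $c_T\to c\in(0,\infty)$. Then (2.4) holds with*

$$\theta(\lambda,x)=\begin{cases}\displaystyle\lambda\int K(z)\,\mathbb E\exp\Big(-\frac\lambda c\int_0^\infty K(z-\sigma(x)B_s)\,ds\Big)dz,& d\ge3,\\[3mm] \dfrac{\pi c\,\lambda}{\pi c+\lambda},& d=2.\end{cases} \tag{2.7}$$

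*If instead $c_T\to0$, then (2.4) holds with $\theta=0$, and $\ell(D_T<2-\delta)=-\infty$ for all $\delta>0$.*

(c) *Let $\Delta>0$, $K\in C_c(\mathbb R^d)$, $c_T\to\infty$ and $nh^d\to c\in(0,\infty)$. Then (2.4) holds with $\theta(\lambda,x)=c\int(1-e^{-\lambda K(z)/c})\,dz$.*

**Remark 2.1.** For $d\ge3$ and $\sigma=\mathrm{Id}$, (2.7) is proportional to the scattering length [13] of the potential $\lambda K/c$. In that case $\pi_{x,v}$ is the law of $c^{-1}\int K\,d\mathcal L$, where $\mathcal L$ is the occupation measure of Brownian interlacements at level $cv$ [20]. For $d=2$ it is the law of a sum of a Poisson$(\pi cv)$ number of independent exponential variables of mean $1/(\pi c)$.

The criterion also applies to degenerate diffusions, where the thresholds are different.

**Proposition 2.5.** *Let $d$ be even and $X=(Y,V)\in\mathbb R^{d/2}\times\mathbb R^{d/2}$, with $dY=V\,dt$, $dV=b(Y,V)\,dt+dB$ and $b$ smooth. Assume H1 and H2 (see [23] for sufficient conditions), $\Delta=0$ and $h\to0$. Then (S) is equivalent to*

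$$Th^{1/2}\to\infty\ \ (d=2),\qquad \frac{Th^2}{\log(1/h)}\to\infty\ \ (d=4),\qquad Th^{d-2}\to\infty\ \ (d\ge6).$$

Finally, let $\Theta$ be the set of smooth potentials $U$ with $\int e^{-2U}dx=1$ such that $U$ and $|\nabla U|^2-\operatorname{div}\nabla U$ tend to $+\infty$ at infinity. To $U\in\Theta$ corresponds the diffusion (2.6) with $b=-\nabla U$ and $\sigma=\mathrm{Id}$. Theorem 2.4 applies to it with $\Psi=e^{U-\min U}$. Here $f=e^{-2U}$, and $J(\psi^2f)=\frac12\int|\nabla\psi|^2d\mu$ for normalized $0\le\psi\in H^1(\mu)$, while $J=\infty$ elsewhere.

**Theorem 2.6.** *Let $U\in\Theta$, $0<\delta<2$ and $I(\delta)=\inf\{J(g):\|g-f\|_1\ge\delta\}$.*

(a) *Let $\hat f_T$ be any $\mathscr F_T$-measurable estimator which is $L^1$-consistent in probability for every potential in $\Theta$. Then*
$$\liminf_T\frac1T\log\mathbb P(\|\hat f_T-f\|_1>\delta)\ge-I(\delta).$$

(b) *If (1.2) holds, $c_T\to\infty$ and $\Delta/(Th^d)\to0$, then $T^{-1}\log\mathbb P(D_T>\delta)\to-I(\delta)$.*

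So in this model, and under (1.2), a consistent kernel estimator has the best possible exponent at each fixed $\delta$. This is true even if it uses sampled data and its competitors use the whole path.

## 3. Several lemmas

H1, H2 and (1.2) are in force in Sections 3–6.

The map $(t,y)\mapsto p_t(y)$ is weakly measurable, hence measurable, with values in the separable space $L^1$. A strongly measurable semigroup is strongly continuous on $(0,\infty)$ [12, Theorem 10.2.3]. Applied to $g\mapsto gP_t$ on $L^1(\{f>0\})$, this shows that $t\mapsto p_t(y)$ is norm continuous on $(0,\infty)$.

**Lemma 3.1.** *Let $(\zeta_t)$ be a measurable process with $|\zeta_t|\le C$, such that $\zeta_t$ is $\mathscr F_{t+\varepsilon}$-measurable and $\mathbb E[\zeta_t\mid\mathscr F_t]=0$. Then*

$$\mathbb P\Big(\Big|\frac1T\int_0^T\zeta_t\,dt\Big|>\delta\Big)\le2\exp\Big(-\frac{\delta^2T^2}{2C^2\varepsilon(T+\varepsilon)}\Big).$$

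**Proof.** We have $\int_0^T\zeta_t\,dt=\int_0^\varepsilon M_s\,ds$, where $M_s=\sum_{i\ge0:\,s+i\varepsilon<T}\zeta_{s+i\varepsilon}$ is a sum of at most $T/\varepsilon+1$ martingale differences. The inequalities of Jensen and Azuma–Hoeffding give, for real $a$,

$$\mathbb E\,e^{a\int_0^T\zeta_t\,dt}\le\sup_s\mathbb E\,e^{a\varepsilon M_s}\le e^{a^2C^2\varepsilon(T+\varepsilon)/2}.$$

Apply Markov's inequality and optimize in $a$. □

An inequality like the one in part (b) of the next lemma goes back to [10].

**Lemma 3.2.**

(a) *If $r_T\ge0$ are uniformly bounded Borel functions on $E$ tending to $0$ pointwise, then $\ell(L_T(r_T)>\delta)=-\infty$ for all $\delta>0$.*

(b) *For $|V|\le1$ and $s>0$, $|\nu(V)-\nu P_s(V)|^2\le8sJ(\nu)$. Hence $J(\nu)<\infty$ implies $\nu\in\mathscr P$, and $\mu$ is the only zero of $J$.*

(c) *There are Borel maps $q_\varepsilon:E\to\mathscr P$, each taking finitely many values, all of them bounded functions, such that $L_T(\|q_\varepsilon-\bar p_\varepsilon\|_1)$ is negligible.*

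(d) *Each set $\{J\le R\}$ is compact in $L^1$, and for $\delta>0$,*
$$\limsup_{\varepsilon\to0}\ \ell\big(\operatorname{dist}(g_{T,\varepsilon},\{J\le R\})>\delta\big)\le-R .$$

(e) *Let $\Phi$ be a uniformly continuous map from $\mathscr P$ to a separable metric space, and let $Z_T$ be random elements of that space. If $\operatorname{dist}(Z_T,\Phi(g_{T,\varepsilon}))$ is negligible, then $Z_T$ satisfies the LDP with the inf-compact rate function $z\mapsto\inf\{J(g):\Phi(g)=z\}$.*

**Proof.** (a) Let bounded Borel functions $\bar r_j$ decrease pointwise to $0$. By Dini's theorem on the $\tau$-compact set $\{J\le R\}$, for large $j$,

$$\sup_{J(\nu)\le R}\nu(\bar r_j)<\delta,\qquad\text{and hence, by H2,}\qquad\ell(L_T(\bar r_j)\ge\delta)\le-R. \tag{3.1}$$

Take $\bar r_j=\sup_{T\ge j}r_T$.

(b) Put $\zeta_t=V(X_{t+s})-P_sV(X_t)$. Its average over $[0,T]$ differs from $L_T(V-P_sV)$ by at most $2s/T$. By Lemma 3.1,

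$$\ell(|L_T(V-P_sV)|>\delta)\le-\delta^2/(8s).$$

The lower bound in H2 gives the inequality. Thus a measure of finite rate is a total variation limit of the measures $\nu P_s\ll\mu$, and a zero of $J$ is invariant. An inf-compact rate function has at least one zero.

(c) Choose a dense sequence in $\mathscr P$ consisting of bounded functions. The distance $\bar r_j(y)$ from $\bar p_\varepsilon(y)$ to the first $j$ terms decreases to $0$. Choose $j$ so that (3.1) holds with $\delta=\varepsilon$ and $R=1/\varepsilon$, and let $q_\varepsilon(y)$ be the first nearest point among these terms.

(d) Put $A_\varepsilon\nu=\int q_\varepsilon\,d\nu$. This depends on the masses of finitely many sets, and is continuous from the $\tau$-topology to $L^1$. By (b) and the choice of $q_\varepsilon$, if $\varepsilon R\le1$,

$$\sup_{J(\nu)\le R}\|A_\varepsilon\nu-\nu\|_1\le\varepsilon+\sqrt{8\varepsilon R}. \tag{3.2}$$

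So the identity is continuous from $(\{J\le R\},\tau)$ to $L^1$, which gives compactness. For small $\varepsilon$, the $\tau$-closed set $\{\nu:\operatorname{dist}(A_\varepsilon\nu,\{J\le R\})\ge\delta/2\}$ misses $\{J\le R\}$. Since $\|A_\varepsilon L_T-g_{T,\varepsilon}\|_1$ is negligible by (c), H2 gives the second assertion.

(e) We use the extended contraction principle [7, Theorem 4.2.23]. It gives the stated LDP whenever continuous maps $\Phi_\varepsilon$ converge to $\Phi$ uniformly on the level sets of $J$ and $\operatorname{dist}(Z_T,\Phi_\varepsilon(L_T))$ is negligible. By (c) and (3.2), we may take $\Phi_\varepsilon=\Phi\circ A_\varepsilon$. □

In the next lemma $k$ is fixed and omitted from the notation, and $\kappa=\|k\|_1$. Define positive operators on $L^1$, of norm at most $\kappa$ and depending on $T$, by

$$Q_tg(x)=\int_Eg(y)\,k_h(x-y)\,u_t(y,x)\,dy .$$

**Lemma 3.3.** *Let $0<\eta<1$ and $0<\varepsilon\le1$.*

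(a) *$(W_1-W_\eta)(X_0+hz)\to0$ in measure for $\mathbb P_\mu\otimes k(z)\,dz$.*

(b) *$\sup_{\eta\le t\le1}\|Q_tg-\theta_Tg\|_1\to0$, uniformly for $g$ in compact subsets of $\mathscr P$.*

(c) *Let $N_t=\frac T\varepsilon\big(1-e^{-(W_{t+\varepsilon}-W_t)}\big)$. Under any initial law, $\mathbb E[N_t\mid\mathscr F_t]=\bar N_t(X_t)$, where*

$$\bar N_t(y)=\frac1\varepsilon\int_{(t,t+\varepsilon]}Q_{t+\varepsilon-s}\,p_{s-t}(y)\,m(ds). \tag{3.3}$$

*For every $y\in E$, $\sup_{t\ge0}\|\bar N_t(y)-\theta_T\bar p_\varepsilon(y)\|_1\to0$. In particular,*

$$\big\|T\,\mathbb E_\mu(1-e^{-W_1})-\theta_Tf\big\|_1\to0. \tag{3.4}$$

**Proof.** (a) The variable is a function of $z$, $X_0$ and $(X_{\eta+s})_{s\ge0}$. By H1, the $\mathbb P_\mu$-law of the last two is absolutely continuous with respect to $\mu\otimes\mathbb P_\mu$. Neither law depends on $T$, so it suffices to prove convergence under the product law.

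Under the product law, the conditional mean given $(X_0,z)$ is at most $T^{-1}(k_h*f)(X_0+hz)$. The image of $\mu\otimes k(z)dz$ under $(y,z)\mapsto y+hz$ has density $k_h*f$. By Jensen's inequality,

$$\int_{\{k_h*f>M\}}k_h*f\,dx\le2\int(k_h*f-M/2)^+dx\le2\int(\kappa f-M/2)^+dx .$$

Hence $(k_h*f)(X_0+hz)$ is tight, and (a) follows.

(b) Let $g\in\mathscr P$. For $\eta\le t\le1$ we have $0\le Q_tg-Q_1g\le Q_\eta g-Q_1g$. The integral of the last function is at most

$$\iint\mathbb E_y\big[1\wedge(W_1-W_\eta)(y+hz)\big]\,k(z)g(y)\,dz\,dy,$$

which tends to $0$ by (a). Moreover,

$$\|Q_1g-\theta_Tg\|_1\le\int k(z)\,\|g(\cdot-hz)-g\|_1\,dz\to0 .$$

Uniformity on compact sets follows from the bound on the operator norms.

(c) We have

$$1-e^{-(W_{t+\varepsilon}-W_t)(x)}=\frac1T\int_{(t,t+\varepsilon]}k_h(x-X_s)\,\varrho\Big(\frac\Delta Tk_h(x-X_s)\Big)\,e^{-(W_{t+\varepsilon}-W_s)(x)}\,m(ds).$$

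This is the fundamental theorem of calculus if $\Delta=0$, and a telescoping sum if $\Delta>0$. The Markov property at time $s$, and then at time $t$, gives (3.3).

Fix $y$ and $\eta<\varepsilon/2$. The times with $s-t\notin[\eta,\varepsilon-\eta]$ contribute at most $2\kappa(\eta+\Delta)/\varepsilon$ to the norm of (3.3). For the other times, $p_{s-t}(y)$ stays in a compact set and $t+\varepsilon-s\in[\eta,1]$. By (b), we may replace the operator by multiplication by $\theta_T$, with an error $o(1)$ uniform in $t$. What remains is $\theta_T$ times $\varepsilon^{-1}\int_\eta^{\varepsilon-\eta}p_s(y)\,ds$, or times a Riemann sum of mesh $\Delta$ for this integral. Let $T\to\infty$ and then $\eta\to0$.

For (3.4), take $\varepsilon=1$ and $t=0$, and integrate against $\mu(dy)$. □

**Lemma 3.4.** *The following are equivalent:*

(i) *(S) holds;*

(ii) *$\theta_T^k\to\|k\|_1$ in $\mu$-measure for one integrable $k\ge0$ with $\|k\|_1>0$;*

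(iii) *the same holds for all integrable $k\ge0$.*

*Moreover, (S) for sampled data implies (S) for the continuous record with the same $h$.*

**Proof.** Let $\chi(v)=v-1+e^{-v}$ and $C_T(k)=T\,\mathbb E_\mu\int\chi(W_1^k)\,dx$. By (3.4) and Lemma 3.3(b),

$$C_T(k)=\int(\|k\|_1-\theta_T^k)\,d\mu+o(1)=\iint\big(1-u^k_1(y,y+hz)\big)k(z)\,dz\,\mu(dy)+o(1). \tag{3.5}$$

So the convergence in (ii) means that $k$ belongs to $\mathscr N=\{k\ge0:C_T(k)\to0\}$.

The function $\chi$ is convex, increasing and $1$-Lipschitz on $[0,\infty)$, and $\chi(v+w)\le2\chi(v)+2\chi(w)$. Therefore $\mathscr N$ is closed in $L^1$, and it is stable under sums, translations and passage to smaller functions. Suppose it contains some $k_0\ne0$. For a dense sequence $(z_j)$, the function $k_1=\sum_j2^{-j}k_0(\cdot-z_j)$ is a.e. positive and belongs to $\mathscr N$. Then every $k=\lim_j(k\wedge jk_1)$ belongs to $\mathscr N$. This proves (ii)⇔(iii).

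If $k=1_{\{|z|\le1/2\}}$ and $|z|\le1/2$, then $u_1^k(y,y+hz)\ge\mathbb E_ye^{-S_T}$, because $\varrho(v)\ge e^{-v}$. By (3.5), (i) implies (ii).

If $k=1_{\{|z|\le2\}}$ and $|z|\le1$, then $u_1^k(y,y+hz)\le\mathbb E_y\varrho(S_T)$, because $\varrho(v)e^{-w}\le\varrho(v+w)$. By (3.5), (iii) implies (i).

Finally, let $\Delta>0$. Averaging $W_1^k$ over time shifts in $[0,\Delta]$ gives $T^{-1}\int k_h(x-X_s)\,ds$ over an interval of length $\Delta\lfloor1/\Delta\rfloor$. By Jensen's inequality and stationarity, the value of $C_T(k)$ for the continuous record is at most its value for the sampled data plus $\Delta\|k\|_1$. □

## 4. Proof of Theorem 2.1

We may suppose $|\varphi|\le1$ and $\kappa=\|k\|_1>0$. Fix $\varepsilon$, and take $T$ so large that $\Delta\le\varepsilon\le T$. Then $\|N_t\|_1$ and $\|\bar N_t(y)\|_1$ are at most $2\kappa$. Write

$$q_\varepsilon(y)=\sum_{j=1}^M1_{E_j}(y)\,q_j ,$$

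where $(E_j)$ is a partition of $E$ and the $q_j$ are bounded densities. Brackets $\langle\cdot,\cdot\rangle$ denote the Lebesgue integral of a product.

Let $\Xi$ be the variable (2.3) with $A_\varepsilon L_T$ in place of $g_{T,\varepsilon}$. The two differ by at most $(a+\kappa)\|A_\varepsilon L_T-g_{T,\varepsilon}\|_1$, which is negligible. So it suffices to treat $\Xi$.

*Step 1 (An interpolation in time).* Let $\Gamma$ be the set of paths $\gamma:[0,1]\to[0,1]^M$ with $1$-Lipschitz coordinates. It is compact in the uniform norm and does not depend on $T$. For $\gamma\in\Gamma$ and $0\le t\le T$, put

$$H_t^\gamma(x)=\varphi(x)\exp\Big(-\sum_j\big[a\gamma_j(0)+\theta_T(x)\gamma_j(t/T)\big]q_j(x)\Big).$$

With $C=1+(a+\kappa)\sum_j\|q_j\|_\infty$,

$$|H^\gamma_t|\le1,\qquad\|H_t^\gamma-H_t^{\gamma'}\|_\infty\le C\|\gamma-\gamma'\|_\infty,\qquad\|H_t^\gamma-H_s^\gamma\|_\infty\le C|t-s|/T. \tag{4.1}$$

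The constant $C$ depends on $\varepsilon$, but the first bound does not.

The random path $\gamma^*_j(v)=T^{-1}\int_{vT}^T1_{E_j}(X_s)\,ds$ belongs to $\Gamma$. Write $H=H^{\gamma^*}$ and $w_t=e^{-W_t}$. Then

$$\Xi=\int(H_Tw_T-H_0w_0)\,dx,\qquad\frac{d}{dt}H_t=\frac1T\,\theta_T\,q_\varepsilon(X_t)\,H_t\quad\text{for a.e. }t.$$

For a.e. $x$, integration by parts gives

$$H_Tw_T-H_0w_0=\frac1T\int_0^TH_tw_t\,\theta_Tq_\varepsilon(X_t)\,dt+\int_{(0,T]}H_s\,dw_s. \tag{4.2}$$

*Step 2 (Averaging over windows of length $\varepsilon$).* By Fubini's theorem,

$$-\frac1T\int_0^TH_tw_tN_t\,dt=\int_0^TH_t\,\frac{w_{t+\varepsilon}-w_t}\varepsilon\,dt=\int_{(0,T+\varepsilon]}\hat H_s\,dw_s,$$

where $\hat H_s=\varepsilon^{-1}\int_{[s-\varepsilon,s]\cap[0,T]}H_t\,dt$. We have $|\hat H_s|\le1$, and $|\hat H_s-H_s|\le C\varepsilon/T$ for $\varepsilon\le s\le T$. After integration in $x$, the measure $|dw_s|$ is bounded by $\kappa\,m(ds)/T$.

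Hence the last display differs from the last term of (4.2) by $O(1/T)$ in $L^1(dx)$, with a deterministic constant. Consequently $\Xi=\Xi_1-\Xi_2(\gamma^*)+O(1/T)$, where

$$\Xi_1=\frac1T\int_0^T\big\langle H_tw_t,\ \theta_Tq_\varepsilon(X_t)-\bar N_t(X_t)\big\rangle\,dt,$$

$$\Xi_2(\gamma)=\frac1T\int_0^T\big\langle H^\gamma_tw_t,\ N_t-\bar N_t(X_t)\big\rangle\,dt .$$

*Step 3 (The drift).* Let $r_T(y)=\operatorname{ess\,sup}_t\|\bar N_t(y)-\theta_T\bar p_\varepsilon(y)\|_1$. By (3.3), $t\mapsto\bar N_t(y)$ is continuous outside a discrete set that does not depend on $y$. So $r_T$ is Borel, and it bounds the norm for all $y$ and all $t$ outside that set.

The functions $r_T$ are bounded by $3\kappa$ and tend to $0$ pointwise, by Lemma 3.3(c). Since

$$|\Xi_1|\le\kappa\,L_T(\|q_\varepsilon-\bar p_\varepsilon\|_1)+L_T(r_T),$$

Lemma 3.2(a) and (c) show that $\Xi_1$ is negligible.

*Step 4 (The fluctuation).* For deterministic $\gamma$, the function $H_t^\gamma w_t$ is $\mathscr F_t$-measurable. The integrand of $\Xi_2(\gamma)$ is therefore $\mathscr F_{t+\varepsilon}$-measurable, centred given $\mathscr F_t$, and bounded by $4\kappa$. Lemma 3.1 gives

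$$\ell(|\Xi_2(\gamma)|>\delta/2)\le-\frac{\delta^2}{128\kappa^2\varepsilon}.$$

The path $\gamma^*$ depends on the future, so this does not apply to it directly. But (4.1) gives $|\Xi_2(\gamma)-\Xi_2(\gamma')|\le4\kappa C\|\gamma-\gamma'\|_\infty$. Take a finite $\delta/(8\kappa C)$-net of $\Gamma$. Its size does not depend on $T$, so a union bound yields

$$\ell(|\Xi_2(\gamma^*)|>\delta)\le-\frac{\delta^2}{128\kappa^2\varepsilon}.$$

This tends to $-\infty$ as $\varepsilon\to0$, and the theorem is proved. □

We record one consequence. Suppose $\theta_T^k\to\theta$ in $\mu$-measure. Then $r_T(y)=\langle|\theta_T^k-\theta|,\bar p_\varepsilon(y)\rangle$ tends to $0$ for every $y$, and

$$\int\big|e^{-\theta^k_Tg_{T,\varepsilon}}-e^{-\theta g_{T,\varepsilon}}\big|\,dx\le L_T(r_T).$$

By Lemma 3.2(a),

$$\int\varphi\,e^{-ag_{T,\varepsilon}}\big(e^{-W_T^k}-e^{-\theta g_{T,\varepsilon}}\big)\,dx\quad\text{is negligible.} \tag{4.3}$$

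## 5. Proof of Theorem 2.2

The compactness of the level sets is Lemma 3.2(d). We abbreviate $g=g_{T,\varepsilon}$.

*Part 1 ((a) implies (d)).* By Lemma 3.4, (4.3) holds with $k=\lambda K$ and $\theta=\lambda$, for $\lambda=1,2$. Hence

$$\int(e^{-f_T}-e^{-g})^2dx=\int(e^{-2f_T}-e^{-2g})\,dx-2\int e^{-g}(e^{-f_T}-e^{-g})\,dx \tag{5.1}$$

is negligible.

Given $R,\delta>0$, there is $\eta>0$ such that, for any probability densities $v,w$,

$$\operatorname{dist}(w,\{J\le R\})\le\eta\ \text{ and }\ \int(e^{-v}-e^{-w})^2dx\le\eta\quad\Longrightarrow\quad\|v-w\|_1\le\delta .$$

Otherwise, take counterexamples $(v_j,w_j)$ with $\eta=1/j$. Along a subsequence, $w_j$ converges in $L^1$ and a.e. to a probability density $w$. Along a further subsequence, $v_j\to w$ a.e. Scheffé's lemma then gives $\|v_j-w_j\|_1\to0$, a contradiction.

By (5.1) and Lemma 3.2(d), $\limsup_{\varepsilon\to0}\ell(\|f_T-g\|_1>\delta)\le-R$. As $R$ is arbitrary, $\|f_T-g\|_1$ is negligible. Lemma 3.2(e), with $\Phi$ the inclusion of $\mathscr P$ in $L^1$, gives (d). The LDP for $D_T$ follows by contraction.

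*Part 2 ((d) implies (c), and (c) implies (b)).* The function $J$ is inf-compact in norm and vanishes only at $f$. So its infimum over $\{\|\cdot-f\|_1\ge\delta\}$ is positive. The second implication is trivial.

*Part 3 ((b) implies (a)).* Write $\theta_T=\theta_T^K$, so that $0\le\theta_T\le1$. Then

$$\int e^{-f}(1-\theta_T)\,d\mu\le\int(e^{-\theta_Tf}-e^{-f})\,dx\le\Big|\int(e^{-f_T}-e^{-\theta_Tg})\,dx\Big|+D_T+\|g-f\|_1 .$$

Fix $\delta>0$. By compactness, there is $R>0$ such that $\{J\le R\}$ lies in the $\delta$-ball around $f$. Take $\varepsilon$ small. By Theorem 2.1, (b) and Lemma 3.2(d), the right side is at most $4\delta$ with probability tending to one.

The left side is deterministic, so it tends to $0$. Thus $\theta_T\to1$ in $\mu$-measure, and Lemma 3.4 gives (S). □

## 6. Proof of Theorem 2.3

(a) The constants and the functions $e^{-\lambda z}$, $\lambda=1,2,\dots$, span a dense subspace of $C[0,\infty]$. This gives uniqueness, and also measurability in $(x,v)$. On $\{f=0\}$ take $\pi_{x,v}=\delta_0$.

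By (3.4) and (2.4), there is a subsequence along which, for a.e. $x$ and all $\lambda$,

$$T\,\mathbb E_\mu\big(1-e^{-\lambda W_1^K(x)}\big)\to\theta(\lambda,x)f(x).$$

For such an $x$ with $f(x)>0$, add a Poisson$(vT/f(x))$ number of independent copies of $W_1^K(x)$ under $\mathbb P_\mu$. The Laplace transform of this sum at $\lambda$ tends to $e^{-v\theta(\lambda,x)}$. Any limit point of its law on the compact space $[0,\infty]$ is $\pi_{x,v}$.

(b) It suffices to prove negligibility for each coordinate of $F$. First let $F(x,z)=\varphi(x)e^{-\lambda z}$ with $\varphi\in L^1\cap L^\infty$. Then $\bar F(g)=\int\varphi\,e^{-\theta(\lambda,\cdot)g}\,dx$ is Lipschitz on $\mathscr P$, and negligibility is (4.3) with $a=0$. The case $F(x,z)=\varphi(x)$ is trivial.

These functions span a dense subspace of $L^1(dx;C[0,\infty])$. Changing $F$ by $\eta$ in that norm changes both $\int F(x,f_T(x))\,dx$ and $\bar F(g)$ by at most $\eta$, uniformly in the path and in $g$. So for general $F$ the difference is negligible and $\bar F$ is uniformly continuous. Lemma 3.2(e) gives the LDP.

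(c) Since $f_T$ and $f$ are probability densities, $D_T=2\int(f-f_T)^+dx$. Apply (b) to $F(x,z)=2(f(x)-z)^+$. □

## 7. Proofs of Theorem 2.4 and Proposition 2.5

Under the assumptions of Theorem 2.4 the diffusion does not explode. It is strong Feller, has strictly positive continuous transition densities, and has a unique invariant law, whose density is positive. So H1 holds. H2 follows from the Lyapunov criterion [10; 23, Section 2]: a strong Feller, topologically irreducible process with $-\mathscr L\Psi/\Psi$ inf-compact for some continuous $\Psi\ge1$ satisfies the Donsker–Varadhan LDP in the $\tau$-topology from every starting point.

Apply the local parabolic Harnack inequality [1] to the forward equation. For $x$ in a compact set and $s\le1$, it bounds $p_s(y)(x)$ by a constant times the infimum of $p_{2s}(y)$ over the ball $B(x,\sqrt s)$. As $p_{2s}(y)$ has mass one, this infimum is $O(s^{-d/2})$. Thus for fixed $y$ and $M$,

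$$\mathbb P_y(|X_s-y|\le Mh)\le1\wedge Ch^ds^{-d/2},\qquad0<s\le1,\ h\le1/2. \tag{7.1}$$

The right side is nonincreasing in $s$, so its $m$-integral is at most its Lebesgue integral. In each dimension this gives

$$\frac1{Th^d}\int_{(0,1]}\mathbb P_y(|X_s-y|\le Mh)\,m(ds)\le\frac{C'}{c_T}. \tag{7.2}$$

### 7.1. Proof of parts (b) and (c) of Theorem 2.4

Let $k=\lambda K$. Suppose that $u_1^k(y,y+hz)\to u(y,z)$ in measure for $\mu\otimes K(z)dz$. Since

$$Q_1f(x)=\lambda\int K(z)f(x-hz)\,u_1^k(x-hz,x)\,dz,$$

continuity of translations in $L^1$ gives $Q_1f\to\lambda f\int K(z)u(\cdot,z)\,dz$ in $L^1$. By Lemma 3.3(b), (2.4) then holds with

$$\theta(\lambda,x)=\lambda\int K(z)\,u(x,z)\,dz. \tag{7.3}$$

It remains to find $u$. Fix $y$, and $z$ with $K(z)>0$.

*Part (b), $d\ge3$.* Under $\mathbb P_y$,

$$W_1^k(y+hz)=\frac\lambda{c_T}\int_0^{h^{-2}}K\Big(z-\frac{X_{h^2s}-y}h\Big)ds .$$

The process $(X_{h^2s}-y)/h$ converges in law to $\sigma(y)B_s$, locally uniformly in time. By (7.1), the part of the integral beyond time $R$ has mean at most $C\int_R^\infty s^{-d/2}ds$. So the integral converges in law to $\int_0^\infty K(z-\sigma(y)B_s)\,ds$, which is a.s. positive and finite. This gives (2.7) if $c>0$, and $u=0$ if $c_T\to0$.

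*Part (b), $d=2$.* The Kallianpur–Robbins law [14] says that $\frac{2\pi}{\log R}\int_0^RK(z-B_s)\,ds$ converges in law, as $R\to\infty$, to a standard exponential variable $\mathbf e$. By scaling, if $X$ were a Brownian motion started at $y$, then for each fixed $\eta$ the variable $W^k_\eta(y+hz)$ would converge in law to $\lambda\mathbf e/(\pi c)$. The limit is $+\infty$ if $c_T\to0$.

By Girsanov's theorem and localization, the total variation distance on $\mathscr F_\eta$ between $\mathbb P_y$ and Wiener measure tends to $0$ with $\eta$. By Lemma 3.3(a), $(u^k_\eta-u^k_1)(y,y+hz)\to0$ in measure for each $\eta$. Letting $T\to\infty$ and then $\eta\to0$, we obtain $u=\pi c/(\pi c+\lambda)$, also for $c=0$.

If $\theta=0$, then $\pi_{x,v}=\delta_0$, and $I_\theta$ is infinite except at $r=2$. This gives the last claim of (b).

*Part (c).* By (7.2), $W_1^k(y+hz)\to0$ in $\mathbb P_y$-mean. Since $\Delta/(Th^d)\to1/c$, we get $u(y,z)=\varrho(\lambda K(z)/c)$. Insert this in (7.3).

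### 7.2. Proof of part (a) of Theorem 2.4

Sufficiency follows from (7.2).

Conversely, (S) contains $\Delta/(Th^d)\to0$, and $c_T\to\infty$ is automatic if $d=1$. Let $d\ge2$. By Lemma 3.4, (S) also holds for the continuous record, so for that record $\theta_T^K\to1$ in $\mu$-measure for any $K\in C_c$. If $c_T$ had a finite limit along a subsequence, part (b) would give $\theta(1,\cdot)<1$ there. This is a contradiction. □

### 7.3. Proof of Proposition 2.5

By Lemma 3.3(a) with $k=1_{\{|z|\le2\}}$, the times in $[\eta,1]$ contribute $o(1)$ to $S_T$ in $\mathbb P_\mu$-probability, for every $\eta>0$.

Start from $(y,v)$ with $v\ne0$; this covers $\mu$-a.e. starting point. By Girsanov's theorem and localization, $V-v$ can be coupled with a Brownian motion $B'$ so that, with probability tending to $1$ as $\eta\to0$, the two agree on $[0,\eta]$ and stay within $|v|/2$ of the origin. On this event $|v|s/2\le|Y_s-y|\le3|v|s/2$ for $s\le\eta$. Hence, for small $h$,

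$$\int_0^{h/(3|v|)}1_{\{|B'_s|\le h/2\}}\,ds\ \le\ \int_0^\eta1_{\{|X_s-X_0|\le h\}}\,ds\ \le\ \int_0^{2h/|v|}1_{\{|B'_s|\le h\}}\,ds .$$

Each outer term has the law of $h^2$ times the occupation time of a fixed ball up to a time proportional to $1/h$. Put $s(h)=h^{3/2}$, $h^2\log(1/h)$ or $h^2$, according as $B'$ has dimension $1$, $2$ or more. Divided by $s(h)$, both outer terms converge in law to a.s. positive finite variables. This follows from the existence of a continuous local time, from [14], and from transience, respectively.

So (S) is equivalent to $s(h)/(Th^d)\to0$. □

## 8. Proof of Theorem 2.6

We first show that

$$I(\delta)=\inf\{J(g):\|g-f\|_1>\delta\}. \tag{8.1}$$

Let $g=\psi^2f$ with $J(g)<\infty$ and $\|g-f\|_1=\delta$. Put $A=\{\psi>1\}$, so that $0<\mu(A)<1$. We have $\int_Ag<1$, since otherwise $\psi\wedge1=1_A$ would be a nonconstant indicator in $H^1_{\rm loc}(\mathbb R^d)$.

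For $t>0$, let $g_t$ be the probability density proportional to $(\psi+t(\psi-1)^+)^2f$. Then $\int_Ag_t>\int_Ag$, so

$$\|g_t-f\|_1\ge2\int_A(g_t-f)\,dx>\delta .$$

Also $J(g_t)\to J(g)$ as $t\to0$. This proves (8.1). Part (b) now follows from Theorems 2.4(a) and 2.2(d).

For (a) we use Bahadur's change of measure [2]. The space $C_c^\infty$ is dense in $H^1(\mu)$. So the infimum in (8.1) may be restricted to $g=\psi^2f$ with $\psi$ smooth, positive and constant outside a compact set.

For such a $g$, the potential $U'=U-\log\psi$ belongs to $\Theta$ and has invariant density $g$. Let $\mathbb P'$ be the law of the corresponding diffusion, and $B'$ its driving Brownian motion. By Girsanov's formula and the ergodic theorem,

$$\frac1T\log\frac{d\mathbb P'}{d\mathbb P}\Big|_{\mathscr F_T}=\frac1T\int_0^T\nabla\log\psi(X_t)\cdot dB'_t+\frac1{2T}\int_0^T|\nabla\log\psi(X_t)|^2dt\longrightarrow J(g)$$

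in $\mathbb P'$-probability. Since $\hat f_T$ is consistent under $\mathbb P'$ and $\|g-f\|_1>\delta$, we have $\mathbb P'(\|\hat f_T-f\|_1>\delta)\to1$. Therefore, for every $\eta>0$,

$$\mathbb P(\|\hat f_T-f\|_1>\delta)\ge(1-o(1))\,e^{-T(J(g)+\eta)}.$$

Let $\eta\to0$ and take the infimum over $g$. □
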